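# Tight Frequentist Regret Bounds of Independent Thompson Sampling for the MNL-Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the MNL-bandit problem, where a seller offers at most $K$ out of $N$ items in each of $T$ rounds and customers choose according to an unknown multinomial logit model. Agrawal, Avadhanula, Goyal and Zeevi (2017) introduced the natural Thompson sampling algorithm for this problem, which samples every item independently from a conjugate Beta posterior. All $K$ optimal items are then optimistic together with a probability exponentially small in $K$. They therefore analyzed a correlated and boosted Gaussian variant, and the regret of the original algorithm has remained open. We prove that its worst-case regret is $\tilde\Theta(\sqrt{NT}+K\sqrt T)$. The upper bound holds for all instances, and the lower bound holds for $N\ge5K$ and $T\ge\max\{N,K^3\}$. The algorithm is thus nearly minimax optimal for $K\le\sqrt N$ and loses a factor $K/\sqrt N$ beyond that. We also show that correlation is unnecessary: keeping the largest of $K^2$ independent draws per item gives regret $O(\sqrt{NT\log N}+N\log^2(NT))$ for every $K$, which improves the bound known for the correlated algorithm.

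## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses among actions with unknown rewards. In retail and advertising, an action is an assortment of items that compete for the same customer. The standard model for this situation is the MNL-bandit. In each of $T$ rounds, the learner offers at most $K$ of $N$ items, and the customer buys one of them or leaves. The purchase probabilities follow a multinomial logit (MNL) model with one unknown weight per item.

A strategy is evaluated by its regret, the revenue it loses relative to the best assortment. For $K\le N/4$ and $T\ge N$, every strategy has worst-case regret $\Omega(\sqrt{NT})$ (Chen and Wang 2018). An upper confidence bound algorithm attains $O(\sqrt{NT\log(NT)}+N\log^2(NT))$ (Agrawal et al. 2019).

Thompson sampling (Thompson 1933) takes a simple form here. If an assortment is repeated until a customer leaves, the sales of each offered item are geometric, so each item has a conjugate Beta posterior. Algorithm 1 of Agrawal et al. (2017) samples these posteriors independently and offers the best assortment for the sample. Its authors did not bound its regret. They pointed out that the usual proof needs all $K$ optimal items to be optimistic at once, which is exponentially unlikely. They then replaced the posteriors by inflated Gaussians, correlated the samples across items, and took the maximum of $K$ draws. For this second algorithm they proved a bound of $O(\sqrt{NT}\log(TK)+N\log^2(TK))$.

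To our knowledge, it has remained open whether the first algorithm is near optimal, or even polynomial in $K$. The concern is real, because independent sampling does have exponential regret in other combinatorial problems (Zhang and Combes 2021; Jin et al. 2024).

Our starting point is the analysis of multi-agent Thompson sampling by Jin, Hsu, Chang and Xu (2024). They separate the components that an action shares with the optimal action from those it does not share, and they account for regret at the level of components. Conditional independence of the samples then converts rounds of underestimation into observations. Their argument needs inflated variances and loses a constant factor per component. We carry out this program for the MNL-bandit and avoid both costs. Each missing optimal item can be tested by a single exchange against the offered assortment, so the costs of the items add instead of multiplying. Moreover, the optimism probability of the Beta posterior behaves like a $p$-value, so no inflation is needed.

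**Main contributions.**

- We prove that the algorithm with independent Beta posteriors has regret $O(\sqrt{NT\log (2N)}+K\sqrt T\log (2K)+N\log^2(2T))$ on every instance. We also give a gap-dependent bound.
- We construct instances on which its regret is $\Omega(K\sqrt T)$. This determines its worst-case regret up to logarithmic factors and shows that it is not minimax optimal for $K\gg\sqrt N$.
- We show that keeping the largest of $J$ independent draws per item divides the $K\sqrt T$ term of the upper bound by $\sqrt J$. With $J=K^2$ the leading term is $\sqrt{NT\log(2N)}$ for all $K$. Unlike the two upper bounds quoted above, it contains no $\log T$.

## 2 Preliminary and Background

Item $i\in[N]$ has a known revenue $r_i\in[0,1]$ and an unknown weight $v_i\in(0,1]$. The condition $v_i\le 1$ is Assumption 1 of Agrawal et al. (2017). An assortment is a set $S\subseteq[N]$ with $|S|\le K$, and we write $v(S)=\sum_{i\in S}v_i$. When $S$ is offered, the customer buys $i\in S$ with probability $v_i/(1+v(S))$ and otherwise leaves. For a weight vector $\mathbf y$, let

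$$R(S,\mathbf y)=\frac{\sum_{i\in S}r_iy_i}{1+\sum_{i\in S}y_i}.$$

Let $R(S)=R(S,\mathbf v)$, let $S^*$ be a nonempty maximizer of $R$, and let $R^*=R(S^*)$. The regret $\mathrm{Reg}_T$ is the expected sum of $R^*-R(S)$ over the assortments offered in rounds $1,\dots,T$. We write $\Delta_{\min}$ for the smallest positive value of $R^*-R(S)$, and we define

$$K^*=\frac{|S^*|}{1+v(S^*)}\in[1/2,K].$$

The letter $C$ denotes a universal constant whose value may change between occurrences.

An *epoch* repeats one assortment $S$ until a customer leaves. Its length has mean $1+v(S)$ and variance $v(S)(1+v(S))$. Given the past and $S$, the number of sales of $i\in S$ in the epoch is geometric on $\{0,1,\dots\}$ with mean $v_i$ (Agrawal et al. 2017, Lemma 1).

**Remark.** The sales of different items within an epoch are dependent. Our proofs never assume otherwise. They use only that the samples drawn by the algorithm are independent given the history.

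## 3 The Independent Beta Thompson Sampling Algorithm

The algorithm $\mathrm{IBTS}(J)$ has one integer parameter $J\ge1$ and does not need to know $T$. For $J=1$ it is exactly Algorithm 1 of Agrawal et al. (2017).

> **Algorithm 1: $\mathrm{IBTS}(J)$**
>
> Set $n_i=V_i=0$ for all $i$. For epochs $\ell=1,2,\dots$:
> 1. For each item $i$, draw $J$ independent values $\theta\sim\mathrm{Beta}(n_i+1,V_i+1)$, independently across items. Let $X_i(\ell)$ be the largest of the values $1/\theta-1$.
> 2. Pick $S_\ell\in\arg\max_{|S|\le K}R(S,\mathbf X(\ell))$.
> 3. Offer $S_\ell$ until a customer leaves.
> 4. For each $i\in S_\ell$, add $1$ to the count $n_i$ and add the sales of $i$ to $V_i$.

**The posterior of one item.** When we study one item over $L$ epochs, we drop its index and write $V_n$ for the sum of its first $n$ observations. We extend the observations by independent copies, so that they form an infinite i.i.d. geometric sequence with mean $v$. Let $\Pi_n$ be the law of $1/\theta-1$ for $\theta\sim\mathrm{Beta}(n+1,V_n+1)$. Let $F_{k,x}$ be the distribution function of a sum of $k$ independent geometric variables with mean $x$. Since $\theta$ is distributed as the $(n+1)$-th smallest of $n+V_n+1$ uniform variables,

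$$\Pi_n([x,\infty))=F_{n+1,x}(V_n).\tag{1}$$

We call $p_n=\Pi_n([v,\infty))$ the optimism probability.

**Scores and viable items.** Fix an epoch with sample $\mathbf X$ and offered assortment $S$. Let $z=R(S,\mathbf X)$. Following Rusmevichientong, Shen and Shmoys (2010), we linearize the problem with the *scores* $s_j=X_j(r_j-z)$.

Let $z_{-i}$ be the best sampled revenue among assortments without $i$. We call $i$ *viable* if some assortment has revenue larger than $z_{-i}$ once $X_i$ is replaced by $v_i$. Viability does not depend on $X_i$. The *deficit* of $i$ is

$$D_i=(v_i-X_i)_+\,\mathbb 1\{i\text{ is viable}\}.$$

We regard $S$ as having $K-|S|$ empty slots with score $0$. The only *partner* of an item $i\in S$ is $i$ itself. A partner of an item $i\notin S$ is any item or empty slot of $S$.

**Lemma 1.** *The following hold in every epoch.*

1. *$\sum_{j\in S}s_j=z$, and $s_j\ge0$ for $j\in S$. Also $s_i\le s_k$ whenever $k$ is a partner of $i$.*
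2. *If $i$ is viable and $X_i\ge v_i$, then $i\in S$.*
3. *If $k$ is a partner of $i$, then $(v_i-D_i)(r_i-z)\le s_k$.*
4. *$(1+v(S^*))(R^*-z)\le\sum_{i\in S^*}D_i$.*

## 4 Finite-Time Frequentist Regret Analysis

### 4.1 Finite-Time Frequentist Regret Bound of IBTS

**Theorem 2.** *For every instance and all $J,T\ge1$, the regret of $\mathrm{IBTS}(J)$ satisfies the following bounds.*

1. *Gap-dependent bound:*
$$\mathrm{Reg}_T\le \frac{C}{\Delta_{\min}}\Big(N\log(2JT)+\frac{KK^*}{J}\log^2(2JT)\Big)+CN\log^2(2JT).$$
2. *Gap-free bound:*
$$\mathrm{Reg}_T\le C\sqrt{NT\log(2JN)}+C\sqrt{\frac{KK^*T}{J}}\,\log(2K)+CN\log^2(2JT).$$

For $J=1$ and $T\ge N$, the regret is $\tilde O(\sqrt{NT})$ whenever $KK^*\le N$. This covers every instance with $K\le\sqrt N$. It also covers every instance in which the average weight in $S^*$ is at least $K/N$. For $J=K^2$, the regret is $O(\sqrt{NT\log(2N)}+N\log^2(2NT))$ on all instances.

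### 4.2 Technical Challenges and the Proof Outline

We split the regret of an epoch into an underestimation part $R^*-z$ and an overestimation part $z-R(S)$. The second part involves only offered items, and concentration controls it. The first part poses two challenges.

The first challenge is that we cannot wait for all optimal items to be optimistic. We match each shared item of $S^*$ to itself and each missing item to its own slot of $S$. This gives Lemma 1(4), which bounds $R^*-z$ by a sum of single-item deficits. An item has a deficit only when it is viable, and then optimism of that item alone puts it on offer. Viability is conditionally independent of the item's own sample. For $J=1$ and count $n$, this gives

$$\mathbb P(D_i>0\mid\text{history})\le \frac1{p_n}\,\mathbb P(i\in S\mid\text{history}).$$

The second challenge is that $\mathbb E[1/p_n]$ is not bounded in $n$ without inflation. Identity (1) gives $\mathbb P(p_n\le u)\le2u$, so the divergence is only logarithmic. Like Jin et al. (2024), we restrict the expectation to a concentration event. We let this event depend on $n$, which keeps $\log T$ out of the leading terms.

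### 4.3 Lower Bound on the Worst-Case Regret

The next theorem shows that the $K\sqrt T$ term is a property of the algorithm.

**Theorem 3.** *There are universal constants $c>0$ and $K_0$ such that, for all $K\ge K_0$, $N\ge5K$ and $T\ge K^3$, there is an instance on which $\mathrm{IBTS}(1)$ has $\mathrm{Reg}_T\ge cK\sqrt T$.*

The instance has light, medium and heavy items, with weights of order $1/K$, $B/K$ and $1$ for a large constant $B$. A good assortment combines the light items with medium ones. A light item with unlucky data is withheld for long periods, so its average sampled contribution is too small by a fixed fraction of its standard error. These biases add up over $\Theta(K)$ items and depress $z$. A lower $z$ raises the scores of the heavy items, which then take a constant fraction of the slots and divert the customers.

Chen and Wang (2018, Theorem 1) show that for $K\le N/4$ every policy has regret at least $10^{-3}\min\{\sqrt{NT},T\}$ on some instance. Their weights are at most $1$ when $K\ge2$. For $K<K_0$ and $T\ge N$, their bound is already $\Omega(K\sqrt T)$. Together with Theorems 2 and 3, this gives the following.

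**Corollary 4.** *For $K\ge2$, $N\ge5K$ and $T\ge\max\{N,K^3\}$, the algorithm $\mathrm{IBTS}(1)$ satisfies*

$$\frac1C\big(\sqrt{NT}+K\sqrt T\big)\le\sup_{\mathbf r,\mathbf v}\mathrm{Reg}_T\le C\big(\sqrt{NT\log N}+K\sqrt T\log K+N\log^2T\big).$$

## 5 Conclusion and Future Work

We determined the worst-case regret of Thompson sampling with independent Beta posteriors for the MNL-bandit, up to logarithmic factors. Relative to the minimax rate it loses a factor $\max\{1,K/\sqrt N\}$, and independent boosting removes this loss.

Several questions remain. The constant $c$ in Theorem 3 is very small, so the theorem says little about moderate $K$. The lower bound does not cover $N<5K$, $T<K^3$ or $J>1$. It would also be interesting to find exchange inequalities like Lemma 1 for other choice models.

## A Related Works

Assortment learning under the MNL model was first studied with explore-then-commit policies (Rusmevichientong et al. 2010; Sauré and Zeevi 2013). The epoch construction, the Beta posterior, the split into underestimation and overestimation, and the idea of keeping the largest of several draws are due to Agrawal et al. (2017, 2019). Oh and Iyengar (2019) use a related optimistic sampling step in the contextual problem.

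For general combinatorial semi-bandits, bounds for unmodified Thompson sampling contain a term exponential in the action size (Wang and Chen 2018), and such a term is necessary (Zhang and Combes 2021). Polynomial bounds are known for inflated Gaussian samplers (Zhang and Combes 2024; Huang et al. 2026). For linear rewards on matroids, exchange arguments give gap-dependent bounds (Kveton et al. 2014), including for Thompson sampling (Komiyama et al. 2015; Wang and Chen 2018). These are the closest precedents for Lemma 1. In our problem the ranking of the items depends on the whole sample through $z$, and Theorem 3 exploits this dependence.

The reciprocal optimism probability and the Beta–binomial identity behind (1) appear in Agrawal and Goyal (2017). Count-dependent concentration events go back to Audibert and Bubeck (2009) and were used for Thompson sampling by Jin et al. (2022). Nie et al. (2018) showed that adaptive sampling biases sample means downward. Hamidi and Bayati (2020) accumulated biases across coordinates to defeat uninflated linear Thompson sampling, and our lower bound shares that idea.

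## B Table of Notations

| Symbol | Description |
|---|---|
| $X_i(\ell),\ D_i(\ell)$ | sample and deficit of item $i$ in epoch $\ell$ |
| $S_\ell,\ z_\ell$ | offered assortment and its sampled revenue |
| $V_n,\ \Pi_n,\ p_n$ | total sales, posterior and optimism probability at count $n$ |
| $F_{k,x}$ | distribution function of a sum of $k$ geometric variables with mean $x$ |
| $L,\ H$ | a number of epochs, and $H=JL$ |
| $K^*$ | $\lvert S^*\rvert/(1+v(S^*))$ |

## C Frequentist Regret Analysis of IBTS

In this section we prove Theorem 2. Let the algorithm run forever, and let $\tau_\ell$ be the number of rounds of epoch $\ell$ among the first $T$ rounds. Then $\sum_{\ell\le T}\tau_\ell=T$. Given the past and $\mathbf X(\ell)$, the mean of $\tau_\ell$ is at most $1+v(S_\ell)$. Hence for all $\Delta_1,\Delta_2>0$,

$$\mathbb E\sum_{\ell\le T}\tau_\ell\big(R^*-R(S_\ell)-\Delta_1-\Delta_2\big)_+\le I_1+I_2,\tag{2}$$

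where

$$I_1=\mathbb E\sum_{\ell\le T}(1+v(S_\ell))(R^*-z_\ell-\Delta_1)_+,\qquad I_2=\mathbb E\sum_{\ell\le T}(1+v(S_\ell))(z_\ell-R(S_\ell)-\Delta_2)_+.$$

### C.1 Bounding term $I_1$

**Lemma C.1.** *For every item $i$, every $L\ge1$ and every $x>0$,*

$$\mathbb E\sum_{\ell\le L}(D_i(\ell)-x)_+\le\frac{Cv_i}{Jx}\log^2\Big(2+\frac{JLx^2}{v_i}\Big).$$

Let $x_i=\Delta_1\sqrt{v_i/K^*}$. By Cauchy–Schwarz, $\sum_{i\in S^*}\sqrt{v_i}\le\sqrt{K^*}\,(1+v(S^*))$. Therefore

$$\sum_{i\in S^*}x_i\le\Delta_1(1+v(S^*)),\qquad\sum_{i\in S^*}\frac{v_i}{x_i}\le\frac{K^*}{\Delta_1}(1+v(S^*)).$$

Using Lemma 1(4), $1+v(S_\ell)\le2K$, Lemma C.1 and $K^*\ge1/2$, we obtain

$$I_1\le\frac{2K}{1+v(S^*)}\sum_{i\in S^*}\mathbb E\sum_{\ell\le T}(D_i(\ell)-x_i)_+\le\frac{CKK^*}{J\Delta_1}\log^2(2+JT\Delta_1^2).\tag{3}$$

### C.2 Bounding term $I_2$

**Lemma C.2.** *For every item $i$, every $L\ge1$ and every $x>0$,*

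$$\mathbb E\sum_{\ell\le L:\,i\in S_\ell}\big(\min\{|X_i(\ell)-v_i|,1\}-x\big)_+\le\frac{Cv_i}{x}\log\Big(2+\frac{JLx^2}{v_i}\Big)+C\log^2(2JL).$$

By Lemma 1(1),

$$(1+v(S))(z-R(S))=z-\sum_{j\in S}v_j(r_j-z)=\sum_{j\in S}(X_j-v_j)(r_j-z).$$

Each summand is at most $|X_j-v_j|$, because $0\le r_j-z\le1$. It is also at most $s_j\le z\le1$. We subtract $\Delta_2v_j$ from the summand of item $j$ and apply Lemma C.2 with $x=\Delta_2v_j$. This gives

$$I_2\le\frac{CN}{\Delta_2}\log(2+JT\Delta_2^2)+CN\log^2(2JT).\tag{4}$$

### C.3 Putting Everything Together

For the first bound, take $\Delta_1=\Delta_2=\Delta_{\min}/4$. The left side of (2) is then at least $\mathrm{Reg}_T/2$, and (3) and (4) give the claim.

For the second bound, (2) gives $\mathrm{Reg}_T\le T(\Delta_1+\Delta_2)+I_1+I_2$. Take

$$\Delta_1=\sqrt{\frac{KK^*}{JT}}\,\log(2K),\qquad\Delta_2=\sqrt{\frac{N\log(2JN)}{T}}.$$

Then $\log(2+JT\Delta_1^2)\le C\log(2K)$ and $\log(2+JT\Delta_2^2)\le C\log(2JN)$. The claim follows from (3) and (4). ∎

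## D Proof of Supporting Lemmas

### D.1 Proof of Lemma 1

For any assortment $S'$, weights $\mathbf y$ and number $t$,

$$\Big(1+\sum_{j\in S'}y_j\Big)\big(R(S',\mathbf y)-t\big)=\sum_{j\in S'}y_j(r_j-t)-t.\tag{5}$$

*Part 1.* By (5) with $t=z$, every assortment has total score at most $z$, with equality for $S$. Removing an item from $S$, or exchanging $k$ for $i$, gives the two inequalities.

*Part 2.* Let $S'$ witness the viability of $i$, and put $t=z_{-i}$. Then $i\in S'$, and (5) gives

$$v_i(r_i-t)+\sum_{j\in S'\setminus\{i\}}X_j(r_j-t)>t\ge\sum_{j\in S'\setminus\{i\}}X_j(r_j-t).$$

So $r_i>t$, and the strict inequality persists when $v_i$ is replaced by $X_i\ge v_i$. Hence $z>z_{-i}$, which forces $i\in S$.

*Part 3.* Since $v_i-D_i\ge0$ and $s_k\ge0$, we may assume $r_i>z$. If $i$ is viable, then $v_i-D_i\le X_i$, and the claim follows from $s_i\le s_k$. Suppose $i$ is not viable, so that $D_i=0$. If $v_i(r_i-z)>s_k$, exchange $k$ for $i$ and give $i$ the weight $v_i$. By (5), the resulting revenue exceeds $z\ge z_{-i}$, a contradiction.

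*Part 4.* The set $S$ has $K-|S\cap S^*|\ge|S^*\setminus S|$ items and empty slots outside $S^*$. So the items of $S^*$ can be given distinct partners. Summing Part 3 and using $r_i-z\le 1$ gives $\sum_{i\in S^*}v_i(r_i-z)\le z+\sum_{i\in S^*}D_i$. Now apply (5) to $S^*$ and $\mathbf v$. ∎

### D.2 Proof of Lemma C.1

Drop the index $i$ and let $H=JL$. For an integer $m\ge1$, let $Q_m$ be the number of epochs $\ell\le L$ in which $D(\ell)>0$ and the count is below $m$. We first show that

$$\mathbb E\,Q_m\le\frac{Cm}{J}\log\Big(2+\frac Hm\Big).\tag{6}$$

If $m>H$, this follows from $Q_m\le L$. So assume $m\le H$.

*The concentration event.* For each $k\ge0$ with $2^k<m$, Lemma F.1 shows that, except with probability $2^k/H$,

$$(v-V_n/n)_+^2\le4v\,2^{-k}\log(H/2^k)\quad\text{for all }n\ge2^k.$$

Thus, except with probability $2m/H$, we have $(nv-V_n)_+^2/(nv)\le8\log(2H/n)$ for all $1\le n<m$. By Lemma F.3(2), this implies

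$$p_n\ge u_n:=e^{-11}\big(n/(2H)\big)^{32}.$$

We always have $p_0=1/(1+v)\ge u_0:=1/2$. The exceptional event contributes at most $2mL/H=2m/J$ to $\mathbb E\,Q_m$.

*Converting deficits into observations.* Condition on a history $\mathcal F$ in which the count is $n$. Viability and $X$ are then independent, and $\mathbb P(X<v\mid\mathcal F)=(1-p_n)^J$. By Lemma 1(2),

$$\mathbb P(D>0\mid\mathcal F)\le\frac{(1-p_n)^J}{1-(1-p_n)^J}\,\mathbb P(i\in S\mid\mathcal F)\le g(p_n)\,\mathbb P(i\in S\mid\mathcal F),$$

where $g(p)=1/(e^{Jp}-1)$. The item is offered at most once at count $n$. So the expected number of epochs with count $n$, $D>0$ and $p_n\ge u_n$ is at most

$$\mathbb E\big[g(p_n)\mathbb 1\{p_n\ge u_n\}\big]\le2u_ng(u_n)+2\int_{u_n}^\infty g(p)\,dp\le\frac2J\Big(1+\log\Big(1+\frac1{u_n}\Big)\Big).$$

The first inequality uses Lemma F.3(1) and the fact that $g$ is decreasing. Summing over $n<m$, with $\sum_{n=1}^m\log(2H/n)\le m\log(2eH/m)$, proves (6).

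*Integrating over the size of the deficit.* For $y\in(0,1]$, put

$$a=\frac{v+y}{y^2}\ge1,\qquad m=\lceil24a\log(2+H/a)\rceil,\qquad\text{so that}\quad He^{-m/(24a)}\le a.\tag{7}$$

Since $D\le v$, only $y\le v$ matters, and then $v/y^2\le a\le2v/y^2$. If $D\ge y$, then the first of the $J$ draws is at most $v-y$. By (6) and Lemma F.2,

$$\mathbb E\,\#\{\ell\le L:D(\ell)\ge y\}\le\mathbb E\,Q_m+4Le^{-m/(24a)}\le\frac{Cv}{Jy^2}\log^2\Big(2+\frac{Hy^2}{v}\Big).$$

We integrate over $y\ge x$, using

$$\log(2+Hy^2/v)\le\log(2+Hx^2/v)+2\log(y/x).\tag{8}$$

This gives the lemma. ∎

### D.3 Proof of Lemma C.2

Let $h(y)$ be the expected number of epochs $\ell\le L$ in which the item is offered and $|X(\ell)-v|\ge y$. For $x\ge1$ there is nothing to prove. For $x<1$, the quantity to be bounded is $\int_x^1h(y)\,dy$.

Take $a$ and $m$ from (7). The item is offered at most $m$ times with count below $m$. Lemma F.2 and a union bound over the $J$ draws give

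$$h(y)\le m+4He^{-m/(24a)}\le\frac{Cv}{y^2}\log\Big(2+\frac{Hy^2}{v}\Big)+\frac Cy\log(2H).$$

The range $y\le1/L$ contributes at most $1$, because $h\le L$. On the remaining range we integrate the display, using (8) for its first term. ∎

## E Proof of the Lower Bound

In this section we prove Theorem 3, so $J=1$.

### E.1 The Instance

We choose three universal constants in order. The first is a large integer $w\ge2$. The second is $\eta\le1/20$, small in terms of $w$. The third is $K_0$, large in terms of both. Constants denoted by $C$ depend on none of them. Define

$$L=\Big\lfloor\frac T{4K}\Big\rfloor,\quad\delta=\sqrt{\frac{wK}L},\quad B=\eta^{-6},\quad M=\lfloor\eta K\rfloor,\quad\kappa=\frac1{4w},\quad\gamma=\frac{(1-\kappa)\delta M}K.$$

Since $T\ge K^3$, we have $\delta\log^2(2L)\to0$ as $K\to\infty$, uniformly in $T$. In particular, we may assume $K\ge B$, $M\ge\eta K/2$ and $\delta\le1/B$.

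Item $j$ has revenue $r_j=\frac12(1+1/b_j)$ and weight $v_j=b_j(1+\xi_j^*)/K$, with the following parameters.

| Type | Number of items | $b_j$ | $\xi_j^*$ |
|---|---|---|---|
| light | $M$ | $1$ | $\delta$ |
| medium | $2K$ | $B$ | $-\gamma$ |
| heavy | $2K$ | $K$ | $0$ |

These weights lie in $[1/K,1]$. All other items have revenue $0$ and weight $1$. Their scores are negative, so they are never offered.

We consider the first $L$ epochs and rescale the samples and their errors as

$$\xi_j=\frac{KX_j}{b_j}-1,\qquad e_j=\frac K{b_j}\min\{|X_j-v_j|,1\}.$$

Apply Lemma C.2 with $x=\sqrt{v_j/L}$. Since $\log^2(2L)\le\sqrt{L/K}\le\sqrt{v_jL}$, we get

$$\mathbb E\sum_{\ell\le L:\,j\in S_\ell}e_j(\ell)\le\frac{CK}{b_j}\sqrt{v_jL}\le\frac{C\delta L}{\sqrt{b_j}}.\tag{9}$$

### E.2 Good Epochs

An epoch is *good* if the following three conditions hold.

- **(G1)** $|X_j-v_j|\le1$ for all $j\in S$, so that $e_j=|\xi_j-\xi_j^*|$ on $S$.
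- **(G2)** $\sum_{j\in S}e_j\le\delta K/20$.
- **(G3)** Some medium item and some heavy item lie outside $S$ and satisfy $KD_j/b_j\le\eta^2\delta$.

Let $\beta$ be the number of epochs $\ell\le L$ that are not good.

**Lemma E.1.** $\mathbb E\beta\le C\eta L$.

*Proof.* By Lemma C.2 with $x=1/2$, the expected number of failures of (G1) is at most $CK\log^2(2L)\le\eta L$.

By (9) and Markov's inequality, the expected number of failures of (G2) is at most $CL(M+4K/\sqrt B)/K\le C\eta L$.

For (G3), take a medium or heavy item $j$ and put $x=\eta^2\delta b_j/(2K)$. Then $y:=Lx^2/v_j\ge\eta^{-2}/4$. By Lemma C.1, the expected number of epochs with $D_j>2x$ is at most $CL\log^2(2+y)/y\le C\eta L$. At least $K$ of the $2K$ items of each type lie outside $S$. So a failure of (G3) requires $D_j>2x$ for at least $K$ of these $4K$ items, and the bound follows. ∎

**Lemma E.2.** *The following hold in every good epoch.*

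1. *$|S|=K$.*
2. *A light item is offered if $\xi_i>\delta/2$, and it is not offered if $\xi_i<-\delta$.*
3. *$\sum_{j\in S}\xi_j\ge-6\eta^2\delta K$.*

*Proof.* Let $\zeta=2z-1$. The rescaled scores are $\sigma_j=2Ks_j=(1+\xi_j)(1-b_j\zeta)$. By Lemma 1(1) they sum to $K(1+\zeta)$ over $S$, which means

$$\zeta\Big(K+\sum_{j\in S}b_j(1+\xi_j)\Big)=\sum_{j\in S}\xi_j-(K-|S|).\tag{10}$$

By (G1), (G2) and $\eta\le1/20$, we have $|\sum_{j\in S}\xi_j|\le\delta K/10$. Since every $1+\xi_j$ is positive, (10) gives $\zeta\le\delta/10<1/B$. So all medium items have positive scores. One of them lies outside $S$, so Lemma 1(1) rules out an empty slot. This proves Part 1.

Next, $\sum_{j\in S}b_j(1+\xi_j)\ge B(K-M-\gamma K-\delta K/20)\ge BK/2$. Hence (10) gives $|\zeta|\le\delta/(5B)$.

Let $\sigma_{\min}=\min_{j\in S}\sigma_j$, which is at most the average $1+\zeta$. Lemma 1(3), applied to the medium item of (G3), gives

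$$\sigma_{\min}\ge(1-\gamma-\eta^2\delta)(1-B\zeta)\ge1-\delta/3.$$

A light item with $\xi_i<-\delta$ has $\sigma_i<(1-\delta)(1+\delta/5)<\sigma_{\min}$, so it is not offered. A light item with $\xi_i>\delta/2$ has $\sigma_i>(1+\delta/2)(1-\zeta)\ge1+\zeta\ge\sigma_{\min}$, so it is offered by Lemma 1(1). This proves Part 2.

If $\zeta\ge0$, Part 3 follows from (10). If $\zeta<0$, Lemma 1(3) for the heavy item of (G3) gives $(1-\eta^2\delta)(1+K|\zeta|)\le\sigma_{\min}\le1$. Hence $K|\zeta|\le2\eta^2\delta$. The factor multiplying $\zeta$ in (10) is at most $3K^2$, and Part 3 follows. ∎

### E.3 The Bias of a Light Item

A light item that was always offered and always sampled at its true weight would have $\sum_{\ell\le L}\xi_i(\ell)=\delta L$. The next lemma shows that a fixed fraction of this amount is lost.

**Lemma E.3.** *The constants can be chosen so that every light item $i$ satisfies*

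$$\mathbb E\sum_{\ell\le L\text{ good}:\ i\in S_\ell}\xi_i(\ell)\le(1-4\kappa)\delta L.$$

*Proof.* Generate the samples of the item from an independent array of uniform variables $U_{n,k}$: its $k$-th sample at count $n$ is the $U_{n,k}$-quantile of $\Pi_n$. This defines rescaled samples $\xi_{n,k}$ for all $n\ge0$ and $k\ge1$, whether or not they are used. Each observation is geometric given the array and the past, so the observations are independent of the array. Thus, given $V_n$, the variables $\xi_{n,1},\xi_{n,2},\dots$ are i.i.d.

Let $O_n$ be the first of these variables that exceeds $\delta/2$. Put

$$Y_n=\min\{O_n,1\}\ge\delta/2,\qquad W_n=\min\{k:\xi_{n,k}\ge-\delta\}.$$

Also put $m=\lfloor L/w\rfloor=\lfloor K/\delta^2\rfloor$ and $\lambda=\delta+\delta/\sqrt\eta\le1$.

*Step 1: a pathwise inequality.* Let $\nu$ be the number of offers of the item in the first $L$ epochs. Call a count $n<\nu$ *clean* if all epochs spent at that count are good. At most $\beta$ of these counts are not clean. By Lemma E.2(2), at a clean count the item is withheld for at least $W_n-1$ epochs, and it is then offered with a sample at most $O_n$. Therefore

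$$\sum_{\ell\text{ good}:\ i\in S_\ell}\min\{\xi_i(\ell),\lambda\}\le\sum_{n<\nu}Y_n+\lambda\beta\le\sum_{n<L}Y_n-\frac\delta2(L-\nu)+\lambda\beta.\tag{11}$$

Moreover,

$$L-\nu\ge\sum_{n<m}\big(\min\{W_n,w\}-1\big)-w\beta.\tag{12}$$

For $\nu\ge m$, this follows by counting the withheld epochs at clean counts. For $\nu<m$, it follows from $L-m\ge(w-1)m$.

*Step 2: the offered samples.* We claim that there is a universal $C_0$, independent of $w$ and $\eta$, such that for large $K$,

$$\sum_{n<L}\mathbb EY_n\le\delta L+C_0\delta m.\tag{13}$$

For $n\ge1$ and $t\in(0,1]$, Lemma F.2 gives

$$\mathbb P(|\xi_{n,1}-\delta|\ge t)\le4e^{-nt^2/(72K)}.$$

Given $V_n$, the probability of $O_n>\delta+t$ is at most $\mathbb P(\xi_{n,1}>\delta+t\mid V_n)/p_n$. We split according to whether $p_n\le e^{-nt^2/(144K)}$ and use Lemma F.3(1). This gives

$$\mathbb P(O_n>\delta+t)\le6e^{-nt^2/(144K)}.$$

The variables $(Y_n-\delta)_+$ and $(\delta-\xi_{n,1})_+$ are at most $2$. By the two tail bounds, their second moments are at most $CK/n$. Since $\delta^2m\ge K/2$,

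$$\sum_{n\le m}(\mathbb EY_n-\delta)\le1+C\sqrt{Km}\le C\delta m.$$

For $n>m$ we use

$$Y_n\le\xi_{n,1}+\big[(Y_n-\delta)_++(\delta-\xi_{n,1})_+\big]\mathbb 1\{\xi_{n,1}\le\delta/2\}.$$

The mean of $\Pi_n$ is $(V_n+1)/n$, so $\mathbb E\xi_{n,1}=\delta+K/n$. By Cauchy–Schwarz,

$$\mathbb EY_n-\delta\le K/n+C\sqrt{K/n}\;e^{-n\delta^2/(576K)}.$$

The sum over $m<n<L$ is at most $K\log(2w)+CK/\delta$. This is at most $C\delta m$ once $\delta\log(2w)\le1$, which proves (13).

*Step 3: the waiting times.* Let $\psi_w(q)=\sum_{k=0}^{w-1}(1-q)^k$. By (1),

$$\mathbb E\min\{W_n,w\}=\mathbb E\psi_w(q_n),\qquad q_n=F_{n+1,(1-\delta)/K}(V_n).$$

Fix $t\in(0,1)$ and put $n=\lfloor tm\rfloor$. Let $K\to\infty$ with arbitrary $T\ge K^3$, so that $n/K\to\infty$. A geometric variable with mean $(1\pm\delta)/K$ has variance $(1+o(1))/K$ and third absolute central moment $O(1/K)$. So the Berry–Esseen theorem applies to both $V_n$ and $F_{n+1,(1-\delta)/K}$, with error $O(\sqrt{K/n})$. Their variances are $(1+o(1))n/K$, and their means differ by $(2\sqrt t+o(1))\sqrt{n/K}$.

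Hence $q_n$ converges in law to $\Phi(Z+2\sqrt t)$, where $Z$ is standard normal with density $\phi$ and distribution function $\Phi$. By bounded convergence,

$$\frac1m\sum_{n<m}\mathbb E\min\{W_n,w\}\longrightarrow A_w:=\int_0^1\mathbb E\,\psi_w\big(\Phi(Z+2\sqrt t)\big)\,dt.$$

For $b>0$, the inequality $\Phi(-u)\le\phi(u)/u$ gives

$$\mathbb E\frac1{\Phi(Z+b)}\ge\int_0^\infty\frac{\phi(u+b)}{\Phi(-u)}\,du\ge\int_0^\infty ue^{-ub-b^2/2}\,du=\frac{e^{-b^2/2}}{b^2}.$$

As $w\to\infty$, we have $\psi_w(q)\uparrow1/q$. Since $\int_0^1e^{-2t}/(4t)\,dt=\infty$, monotone convergence gives $A_w\to\infty$. We now fix $w$ such that $A_w\ge2C_0+6$. For large $K$,

$$\sum_{n<m}\mathbb E\big(\min\{W_n,w\}-1\big)\ge(2C_0+4)m.\tag{14}$$

*Step 4: combining the bounds.* In a good epoch in which $i$ is offered,

$$\xi_i\le\min\{\xi_i,\lambda\}+(e_i-\delta/\sqrt\eta)_+.$$

We bound the first term by (11)–(14) and Lemma E.1. We bound the second by Lemma C.2 with $x=\delta/(K\sqrt\eta)$, using $K\le\delta^2L$. The expectation in the lemma is therefore at most

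$$\delta L-2\delta m+C\delta L\Big(w\eta+\sqrt\eta\,\log(2+w/\eta)+\delta\log^2(2L)\Big).$$

For all sufficiently small $\eta$ and then large $K$, the last term is at most $\delta L/(2w)$, and $m\ge3L/(4w)$. The total is then at most $(1-1/w)\delta L=(1-4\kappa)\delta L$. ∎

### E.4 Putting Everything Together

*Heavy items are offered often.* Let $k_\ell$ and $h_\ell$ be the numbers of medium and heavy items in $S_\ell$. In a good epoch, Lemma E.2(3) gives

$$\gamma k_\ell\le6\eta^2\delta K+\sum_{i\in S_\ell\text{ light}}\xi_i+\sum_{j\in S_\ell\text{ not light}}e_j.$$

Sum over the good epochs, apply Lemma E.3 and (9), and divide by $\gamma\ge\eta\delta/4$. This yields

$$\mathbb E\sum_{\ell\text{ good}}k_\ell\le KL\Big(\frac{1-4\kappa}{1-\kappa}+C\eta\Big)\le KL(1-3\kappa+C\eta).$$

In a good epoch, $h_\ell\ge K-M-k_\ell$. By Lemma E.1, for sufficiently small $\eta$,

$$\mathbb E\sum_{\ell\le L}h_\ell\ge(3\kappa-C\eta)KL\ge2\kappa KL.\tag{15}$$

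*Heavy items are costly.* For any assortment $S$ of light, medium and heavy items,

$$(1+v(S))(2R(S)-1)=\frac1K\Big(\sum_{j\in S}\xi_j^*-(K-|S|)\Big)\le\frac{M\delta}K.$$

The assortment of all light items and $K-M$ medium items has $\sum_j\xi_j^*\ge\kappa M\delta$ and $1+v(S)\le2B$. Hence $2R^*-1\ge\kappa M\delta/(2BK)$. Since $v(S_\ell)\ge h_\ell$,

$$2(1+v(S_\ell))(R^*-R(S_\ell))\ge\frac{M\delta}K\Big(\frac{\kappa h_\ell}{2B}-1\Big).$$

By (15), for $K\ge2B/\kappa^2$, the expected regret of the first $L$ epochs is at least

$$\frac{M\delta L}{2K}\Big(\frac{\kappa^2K}B-1\Big)\ge\frac{\kappa^2}{4B}\,M\sqrt{wKL}\ge2cK\sqrt T,$$

where $c>0$ depends only on $w$ and $\eta$.

*The horizon.* It remains to discard the rounds after $T$, each of which has regret at most $1$. The conditional means of the $L$ epoch lengths sum to at most $2KL\le T/2$. Let $G$ be the sum of the lengths minus their conditional means. This is a martingale sum, so $\mathbb EG^2\le2K^2L$. The expected number of discarded rounds is at most

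$$\mathbb E(G-T/2)_+\le\mathbb EG^2/(2T)\le K/4.$$

Thus $\mathrm{Reg}_T\ge2cK\sqrt T-K/4\ge cK\sqrt T$ when $K_0$ is large enough. ∎

## F Auxiliary Lemmas

The first lemma is the standard maximal inequality for an exponential family.

**Lemma F.1.** *Let $V_n$ be the partial sums of i.i.d. geometric variables with mean $u>0$. Let $a\ge0$, $b=\max\{a,u\}$ and $m\ge1$. If $a<u$, then*

$$\mathbb P(\exists n\ge m:V_n/n\le a)\le\exp\Big(-\frac{m(a-u)^2}{2b(1+b)}\Big).$$

*If $a>u$, the same bound holds with $V_n/n\ge a$ in place of $V_n/n\le a$.*

*Proof.* For $a>0$, the likelihood ratio of mean $a$ against mean $u$ is a nonnegative martingale with mean $1$. On the stated event, its logarithm reaches at least

$$m\,\mathrm{kl}(a,u)=m\int_u^a\frac{a-s}{s(1+s)}\,ds\ge\frac{m(a-u)^2}{2b(1+b)}.$$

Ville's inequality gives the claim. The case $a=0$ follows by letting $a\downarrow0$. ∎

**Lemma F.2.** *Consider an item with weight $v$. Let $\nu$ be a random count, and let $X$ have conditional law $\Pi_\nu$ given $(\nu,V_\nu)$. For $m\ge1$ and $y\in(0,1]$,*

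$$\mathbb P(\nu\ge m,\ |X-v|\ge y)\le4\exp\Big(-\frac{my^2}{24(v+y)}\Big).$$

*Proof.* Write $\varepsilon$ for the exponential. We use Lemma F.1 four times, each time with $|a-u|=y/2$ and $b\le v+y\le2$.

Except with probability $2\varepsilon$, we have $|V_n/n-v|<y/2$ for all $n\ge m$. This inequality implies $V_n\le(n+1)(v+y/2)$. Since $v\le1$, it also implies $V_n+1\ge(n+1)(v-y/2)$. For such $n$ and $V_n$, identity (1) gives

$$\Pi_n([v+y,\infty))=F_{n+1,v+y}(V_n)\le\varepsilon,\qquad\Pi_n((0,v-y])=1-F_{n+1,v-y}(V_n)\le\varepsilon.$$

The second bound is needed only when $y<v$. Adding the four terms proves the lemma. ∎

**Lemma F.3.** *The optimism probability satisfies the following bounds.*

1. *$\mathbb P(p_n\le u)\le2u$ for all $n\ge0$ and $u>0$.*
2. *$p_n\ge\exp\big(-11-4(nv-V_n)_+^2/(nv)\big)$ for all $n\ge1$.*

*Proof.* An observation is zero with probability $1/(1+v)\ge1/2$. So (1) gives $p_n\ge F_{n,v}(V_n)/2$. Part 1 follows because $F_{n,v}$ is the distribution function of $V_n$.

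For Part 2, fix the value of $V_n$. Put $y=\min\{V_n,nv\}$ and $a=(y-\sqrt{2nv})_+/n\in[0,v]$. Then $F_{n,a}(y)\ge1/2$. This is trivial if $a=0$. Otherwise it is Cantelli's inequality, since the variance $na(1+a)$ is at most $2nv$.

Let $f_a(k)=a^k/(1+a)^{k+1}$ be the geometric mass function. Summing a geometric series gives

$$\sum_{k\ge0}\frac{f_a(k)^2}{f_v(k)}=\Big(1-\frac{(v-a)^2}{v(1+v)}\Big)^{-1}\le e^{2(v-a)^2/v},$$

where we used $(v-a)^2/(v(1+v))\le1/2$. By Cauchy–Schwarz,

$$\tfrac14\le F_{n,a}(y)^2\le F_{n,v}(y)\,e^{2n(v-a)^2/v}.$$

Finally, $n(v-a)\le(nv-V_n)_++\sqrt{2nv}$, so $2n(v-a)^2/v\le4(nv-V_n)_+^2/(nv)+8$. Since $p_n\ge F_{n,v}(y)/2$ and $e^{-8}/8\ge e^{-11}$, Part 2 follows. ∎
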